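# The Shape of the Noise: Minimax Model-based Policy Learning for Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based methods for dynamic treatment regimes (DTRs) estimate transitions from offline trajectories and plan with the estimate. In the linear transition model of Zhang et al. (2025), both the reward and the noise density are known. We ask how the shape of that density governs the difficulty of learning a policy. For bounded state dimension, we determine the minimax regret up to constants as a function of the density, the sample size $n$, and the stagewise dimensions and coverage coefficients. The result holds for every finite-variance density under relative condition number coverage, and for every log-concave density under Hellinger coverage. Sharp edges of the density hurt in the first case and help in the second. Consider $K$ stages with bounded rewards and $k$ features at stage $k$. Finite Fisher information gives regret $K^2/\sqrt n$ in both cases. A density that behaves like $(\text{distance to the edge})^{\alpha-1}$, with $1\le\alpha<2$, gives $K^{3/2+1/\alpha}n^{-1/2}$ and $K^{1+2/\alpha}n^{-1/\alpha}$, respectively. Under relative condition number coverage, the worst case over bounded noise with a Lipschitz density is $K^{5/2}/\sqrt n$.

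## 1 Introduction

A dynamic treatment regime assigns each treatment in light of a patient's accumulated history (Murphy, 2003). When a regime must be learned from existing records, it is natural to fit a transition model and to distrust it where records are scarce. A standard choice makes the next state linear in known features, with additive noise (Kakade et al., 2020; Chang et al., 2021; Uehara and Sun, 2022). This noise is usually Gaussian.

Zhang et al. (2025) depart from this convention in their POLAR algorithm. To keep states in a compact set, they use bounded noise with a known Lipschitz density, and their simulations use Beta$(2,2)$ noise. They report a leading regret term $K^2\sqrt{\log n/n}$ and a lower bound $K^2/\sqrt n$. In their lower bound, however, the transitions are fixed and the unknown parameter is the mean of a Gaussian reward. The cost of learning the transitions is therefore left open, and it may depend on the noise. For example, the Beta$(2,2)$ density has infinite Fisher information.

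Two lines of work bear on this question. In estimation, sharp edges are known to give rates faster than $n^{-1/2}$ (Woodroofe, 1972; Ibragimov and Has'minskii, 1981; Smith, 1994; Yi and Neykov, 2021). Compton and Schramm (2026) characterize regression error for symmetric log-concave noise and well-conditioned sub-Gaussian designs, up to logarithms, through the Hellinger modulus of Donoho and Liu (1991). In offline reinforcement learning, sharp horizon dependence is known for tabular models (Li et al., 2024) and for Bellman-complete classes (Xi and Xie, 2026). The closest model-based bounds, due to Wang et al. (2024), use the Hellinger distance and are of order $n^{-1/2}$ up to logarithms unless the variance of the return is small. Neither line identifies the regret for a given density. An edge makes a small shift easier to detect in the data, but it also makes the reward more sensitive to that shift, and the two effects accumulate differently over stages.

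Our contributions are as follows. First, we give a single formula for the minimax regret, with no logarithmic gap and with explicit dependence on each stage's dimension and coverage. Second, we show that the net effect of an edge depends on how coverage is measured, and that it changes the exponents of both $K$ and $n$. Third, we show that the worst case over the noise class of Zhang et al. is $K^{5/2}/\sqrt n$. Finally, we prove a simulation inequality that interpolates between the total variation and Hellinger bounds. Its divergence is the one used for product measures by Avital et al. (2026), who build on Latała (1997); see also Smirnov (2026). Policy learning requires a version for adaptive kernels.

Section 2 sets up the problem, Section 3 describes the learner, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplement.

## 2 Preliminaries

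At stage $k\le K$, the decision-maker sees the history $H_k=(S_1,A_1,\dots,S_k)$ and picks $A_k$ from a finite set. The next state is

$$S_{k+1}=W_k^*\phi_k(H_k,A_k)+\varepsilon_k\in\mathbb R^m .$$

The feature map $\phi_k$ is bounded and measurable, with values in $\mathbb R^{d_k}$. The unknown matrix $W_k^*$ lies in a compact set $\mathcal W_k$. Each $\varepsilon_k$ is independent of the past and has a known density $f$. The return $G=\sum_k\bar r_k(H_k,A_k,S_{k+1})$ is a measurable function of the trajectory, normalized so that $|G|\le1$.

A *design* consists of the law of $S_1$, the action sets, the features, the sets $\mathcal W_k$, and the rewards. It is known to the learner. Policies may be randomized and may use the whole history. We write $V_W^\pi$ for the expected return of $\pi$ under $W=(W_1,\dots,W_K)$, and $\mathbb E^\pi$ for expectation under $\pi$ and $W^*$. The regret of $\pi$ is $\mathrm{Subopt}(\pi)=\max_{\pi'}V_{W^*}^{\pi'}-V_{W^*}^\pi$. The data are $n$ independent trajectories of an unknown behavior policy $\pi_b$.

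Put $f_\delta=f(\cdot-\delta)$. We measure a shift $\delta$ by either of

$$\chi_{\mathsf Q}(\delta)=|\delta|^2,\qquad \chi_{\mathsf H}(\delta)=1-\int\sqrt{ff_\delta}.$$

The second is the squared Hellinger distance. Each leads to a coverage condition on a policy $\pi$, with coefficients $C_k\ge1$.

**Assumption Q (Quadratic coverage).** For all $k$, we have $\mathbb E^\pi[\phi_k\phi_k^\top]\preceq C_k\,\mathbb E^{\pi_b}[\phi_k\phi_k^\top]$. Moreover, $|(W-W')\phi_k|\le1$ everywhere for all $W,W'\in\mathcal W_k$.

**Assumption H (Hellinger coverage).** For all $k$ and all $W\in\mathcal W_k$,

$$\mathbb E^\pi\chi_{\mathsf H}\big((W-W_k^*)\phi_k\big)\le C_k\,\mathbb E^{\pi_b}\chi_{\mathsf H}\big((W-W_k^*)\phi_k\big).$$

The first part of Assumption Q is the relative condition number bound in Assumption 3 of Zhang et al. The second part fixes the units, and it holds when the state spaces have diameter at most one.

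Assumption H is a Hellinger form of the model-based concentrability of Uehara and Sun (2022). It holds if the law of $\phi_k$ under $\pi$ is at most $C_k$ times its law under $\pi_b$. For log-concave $f$, it also holds for every policy, with $C_k=14R^2/\lambda$, when $|\phi_k|\le R$ and $\mathbb E^{\pi_b}[\phi_k\phi_k^\top]\succeq\lambda I$ (Supplement A).

We call $f$ *admissible for* $\mathsf Q$ if it has mean zero and covariance at most $I$. We call it *admissible for* $\mathsf H$ if it is log-concave. For $\star\in\{\mathsf Q,\mathsf H\}$, the minimax regret is

$$\mathsf M_\star=\sup_{\text{designs}}\ \inf_{\widehat\pi}\ \sup_{W^*,\pi_b}\ \mathbb E\,\mathrm{Subopt}(\widehat\pi).$$

Here $f,n,K,d_k,C_k$ are fixed, and the inner supremum is over instances in which some optimal policy satisfies Assumption $\star$. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

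## 3 Method

The learner fits each stage and then plans against an adversary who pays for departing from the fit. Penalized pessimism of this kind appears in Xie et al. (2021), and its constrained form in Uehara and Sun (2022). Here the price at each stage is set by a modulus of the noise.

### 3.1 The modulus of the noise

For $0<t\le1$ and $p,q\ge0$, let $\varrho_t(0,0)=0$ and otherwise

$$\varrho_t(p,q)=\min\left\{\frac{(p-q)^2}{t(p+q)},\ |p-q|\right\}.$$

For densities $p,q$, put $\Delta_t(p,q)=\int\varrho_t(p,q)$, and abbreviate $\Delta_t(\delta)=\Delta_t(f,f_\delta)$. This quantity is nonincreasing in $t$, and

$$\Delta_t(\delta)\le\min\{\|f_\delta-f\|_1,\ \Delta_1(\delta)/t\},\qquad 2\chi_{\mathsf H}\le\Delta_1\le4\chi_{\mathsf H}.\tag{1}$$

Let $\mathcal B_{\mathsf Q}$ be the closed unit ball and let $\mathcal B_{\mathsf H}=\mathbb R^m$. Define the modulus

$$\omega_\star(t,b)=\sup_{\delta\in\mathcal B_\star\setminus\{0\}}\Delta_t(\delta)\min\left\{1,\frac b{\chi_\star(\delta)}\right\}.$$

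The minimum reflects that a large shift is affordable within the error budget $b$ only if it occurs rarely. With $b_k=C_kd_k/n$, define the rate

$$\mathsf R_\star(b_1,\dots,b_K)=\min\left\{1,\ \inf_{0<t\le1}\Big[t+\sum_{k=1}^K\omega_\star(t,b_k)\Big]\right\}.\tag{2}$$

### 3.2 The pessimistic planning problem

Write $\phi_k^{(i)}$ for the stage-$k$ feature of trajectory $i$, and let $c_0=476$.

**Algorithm 1.**

1. Fit $\widehat W_k\in\mathcal W_k$ by least squares if $\star=\mathsf Q$, and by maximum likelihood if $\star=\mathsf H$.
2. Put $L_k(W)=\sum_{i=1}^n\chi_\star\big((W-\widehat W_k)\phi_k^{(i)}\big)$.
3. Choose $t$ attaining the infimum in (2) within a factor of two. Put $\lambda_k=8c_0\,\omega_\star(t,b_k)/d_k$.
4. Return a policy $\widehat\pi$ that maximizes, to within $1/n$,
$$J(\pi)=\min_{W\in\prod_k\mathcal W_k}\Big\{V_W^\pi+\sum_k\lambda_kL_k(W_k)\Big\}.$$

The maps $W\mapsto V_W^\pi$ are continuous on a compact set. Step 4 can therefore be restricted to a countable family of policies, which makes $\widehat\pi$ measurable.

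## 4 Theory

### 4.1 Main theoretical results

The following inequality explains the form of (2).

**Proposition 1 (Simulation inequality).** Let $P$ and $Q$ be trajectory laws with the same initial law and policy, and with transition densities $p_k$ and $q_k$. For every $0<t\le1$,

$$\mathrm{TV}(P,Q)\le\frac t4+4\sum_{k=1}^K\mathbb E_P\,\Delta_t\big(p_k(\cdot\mid H_k,A_k),\,q_k(\cdot\mid H_k,A_k)\big).$$

Up to constants, letting $t\downarrow0$ gives the additive bound behind the reward penalty in POLAR. Using $\Delta_t\le\Delta_1/t$ and optimizing gives the Hellinger bound. For noise with edges, both can be loose by polynomial factors.

**Theorem 1 (Upper bound).** Let $f$ be admissible for $\star$. For every design and every policy $\pi$ satisfying Assumption $\star$, Algorithm 1 obeys

$$V_{W^*}^\pi-\mathbb E\,V_{W^*}^{\widehat\pi}\lesssim m\,\mathsf R_\star(b_1,\dots,b_K).$$

The constant does not depend on the density or on the conditioning of the features. Under Assumption H, it also does not depend on the sizes of the features and parameters.

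**Theorem 2 (Minimax lower bound).** Let $f$ be any density and let all $C_k\ge2$. For each $\star$, there are a design with binary actions and $|\phi_k|\le1$, and a behavior policy, with the following properties.

(i) For every $W^*$, every policy satisfies Assumption $\star$. For $\star=\mathsf H$, it satisfies the stronger bound on the law of $\phi_k$.

(ii) For a universal $c>0$, every learner has
$$\max_{W^*}\ \mathbb P\big(\mathrm{Subopt}(\widehat\pi)\ge c\,\mathsf R_\star(b_1,\dots,b_K)\big)\ge\tfrac1{32}.$$

Hence, for admissible $f$ and $C_k\ge2$,

$$\boxed{\ \mathsf R_\star\ \lesssim\ \mathsf M_\star\ \lesssim\ m\,\mathsf R_\star.\ }$$

Algorithm 1 needs the coverage coefficients. For log-concave noise, one learner handles both notions of coverage without knowing them.

**Theorem 3 (Adaptation to coverage).** Let $f$ be admissible for both $\mathsf Q$ and $\mathsf H$, and let $0<\eta<1$. Put $\widetilde d_k=d_k+\log(2k/\eta)$, and form $L_k$ as in the case $\star=\mathsf H$. For a sufficiently large universal $c_1$, let $\widehat\pi$ maximize, to within $1/n$,

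$$\min\{V_W^\pi:\ W_k\in\mathcal W_k\text{ and }L_k(W_k)\le c_1m\widetilde d_k\text{ for all }k\}.$$

With probability at least $1-\eta$, the following holds simultaneously for both values of $\star$, all coefficients $C_k$, and all $\pi$ satisfying Assumption $\star$ with those coefficients:

$$V_{W^*}^\pi-V_{W^*}^{\widehat\pi}\lesssim m\,\mathsf R_\star\big(C_1\widetilde d_1/n,\dots,C_K\widetilde d_K/n\big).$$

### 4.2 Theoretical results for specific noise densities

For comparison with Zhang et al., we use their scaling. We take $d_k=k$, a fixed $C_k=C\ge2$, and $|\bar r_k|\le1$ at each stage in place of $|G|\le1$. We denote the resulting minimax regret by $\overline{\mathsf M}_\star$.

**Proposition 2.** For admissible $f$, we have $\overline{\mathsf M}_\star\asymp K\,\mathsf R_\star(K/n,\dots,K/n)$, with constants depending only on $C$ and $m$.

#### 4.2.1 Fisher information

For $m=1$, let $I(f)=4\|(\sqrt f)'\|_2^2$. We set $I(f)=\infty$ if $\sqrt f$ has no weak derivative in $L^2$.

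**Corollary 1.** Let $m=1$ and let $f$ be admissible for both $\mathsf Q$ and $\mathsf H$. Constants may depend on $f$.

(i) If $I(f)<\infty$, then $\mathsf R_{\mathsf Q}\asymp\mathsf R_{\mathsf H}\asymp\min\{1,(\sum_kb_k)^{1/2}\}$.

(ii) If $I(f)=\infty$ and $K,d_k,C_k$ are fixed, then $\sqrt n\,\mathsf R_{\mathsf H}\to0$. In contrast, $\sqrt n\,\mathsf R_{\mathsf Q}$ stays bounded away from zero and infinity.

Thus $K^2/\sqrt n$ is the true cost of learning transitions with regular noise. Under Hellinger coverage, root-$n$ regret is minimax exactly when the Fisher information is finite.

#### 4.2.2 Beta noise

Let the noise have $m$ independent coordinates with density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$, where $\alpha\ge1$. The case $\alpha=1$ is uniform noise. Up to scale, the case $\alpha=2$ is the noise in the simulations of Zhang et al.

Put $\Psi_\alpha(a)=a$ for $a\ge1$. For $0<a\le1$, put

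$$\Psi_\alpha(a)=\begin{cases}a^\alpha,&1\le\alpha<2,\\ a^2\log(e/a),&\alpha=2,\\ a^2,&\alpha>2.\end{cases}$$

Let $\|\theta\|_{\Psi_\alpha}=\inf\{t>0:\sum_k\Psi_\alpha(\theta_k/t)\le1\}$. For $\alpha\ne2$, this is the $\ell_{\min(\alpha,2)}$ norm.

**Corollary 2.** With constants depending on $\alpha$ and $m$,

$$\mathsf R_{\mathsf Q}\asymp\min\big\{1,\|(\sqrt{b_k})_k\|_{\Psi_\alpha}\big\},\qquad \mathsf R_{\mathsf H}\asymp\min\big\{1,\|(\Psi_\alpha^{-1}(b_k))_k\|_{\Psi_\alpha}\big\}.$$

Consequently, with constants also depending on $C$, the regret $\overline{\mathsf M}_\star$ has the order of the minimum of $K$ and the corresponding entry below.

| Noise | Quadratic coverage | Hellinger coverage |
|---|---|---|
| $\alpha>2$ | $K^2n^{-1/2}$ | $K^2n^{-1/2}$ |
| $\alpha=2$ | $K^2\sqrt{\log(eK)/n}$ | $K^2\sqrt{\log(eK)/(n\log(en))}$ |
| $1\le\alpha<2$ | $K^{3/2+1/\alpha}\,n^{-1/2}$ | $K^{1+2/\alpha}\,n^{-1/\alpha}$ |

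For $1\le\alpha<2$ and $\epsilon$ below a small multiple of $K$, regret $\epsilon$ requires order $K^{3+2/\alpha}/\epsilon^2$ trajectories under quadratic coverage. Under Hellinger coverage it requires order $K^{2+\alpha}/\epsilon^\alpha$. No margin condition is involved.

The reversal has a simple cause. A second-moment condition allows rare, large features in the data to cover frequent, small features under the target policy. An edge adds little information about a large shift, while the return remains more sensitive to the small ones.

#### 4.2.3 Lipschitz noise

**Corollary 3.** Let $m=1$, and let $\mathcal F$ be the class of mean-zero, $8$-Lipschitz densities on $\mathbb R$ supported in $[-1,1]$. With constants depending on $C$,

$$\sup_{f\in\mathcal F}\overline{\mathsf M}_{\mathsf Q}\asymp\min\{K,\ K^{5/2}/\sqrt n\}.$$

**Remark 1.** The hard instances have bounded Lipschitz noise, bounded features with $d_k=k$, and bounded relative condition numbers. These are the statistical conditions of Theorem 2 in Zhang et al. Taking $n=K^4$ shows that no learner can achieve $K^2\sqrt{\log n/n}+K^{7/2}/n$ uniformly under those conditions. The constants in that theorem must depend on further properties of the instance. Indeed, its proof treats the feature dimension and the least eigenvalue of the feature covariance as constants. We do not impose the smoothness conditions used there to control optimization error.

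## 5 Conclusion and Discussion

With a known reward, the statistical difficulty of a linear-transition DTR is determined by a modulus of its noise density. The modulus shows when an edge is useful and when it is costly. It also separates two notions of coverage that give the same rate for Gaussian noise.

The results have several limits. The upper and lower bounds differ by a factor of $m$, so they are sharp when the state dimension is bounded, as Zhang et al. assume. The upper bound under Hellinger coverage uses log-concavity, and its fast rates use exact knowledge of $f$. The hard designs depend on $n$ and use history-dependent rewards, and the hard density in Corollary 3 depends on $K$. Finally, our learners solve max-min problems. We make no claim of computational efficiency and report no experiments.

## References

- Audibert, J.-Y. and Catoni, O. (2010). Linear regression through PAC-Bayesian truncation. arXiv:1010.0072.
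- Avital, A., Kontorovich, A., Vershynin, R. and Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.
- Berwald, L. (1947). Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen. *Acta Math.* 79.
- Chang, J., Uehara, M., Sreenivas, D., Kidambi, R. and Sun, W. (2021). Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*.
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Ibragimov, I. and Has'minskii, R. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
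- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M. and Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Latała, R. (1997). Estimation of moments of sums of independent real random variables. *Ann. Probab.* 25.
- Li, G., Shi, L., Chen, Y., Chi, Y. and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.* 52.
- Murphy, S. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. B* 65.
- Oliveira, R. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Smirnov, G. (2026). TV between Bernoulli products, up to constants. arXiv:2609.19222.
- Smith, R. (1994). Nonregular regression. *Biometrika* 81.
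- Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Wang, Z., Zhou, D., Lui, J. and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* 43.
- Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Yi, Y. and Neykov, M. (2021). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.
- Zhang, R., Zhang, X., Qi, Z., Wu, Y. and Xu, Y. (2025). POLAR: A pessimistic model-based policy learning algorithm for dynamic treatment regimes. arXiv:2506.20406.

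# Supplementary Materials

We use Prékopa's theorem: integrating out variables of a log-concave function gives a log-concave function (Prékopa, 1973). Log-concave densities are taken upper semicontinuous, so the maximum likelihood estimate exists.

## A Detailed Analysis of the Estimation Error

Fix a stage and drop its index. Let $\psi(y)=\min\{1,y^2\}$. The following three lemmas are proved in Section C.

**Lemma S1.** Let $f$ be admissible for $\star$. There is a random vector $\xi\in\mathbb R^m$ such that $\kappa(\delta)=\mathbb E\psi(\xi^\top\delta)$ satisfies $\kappa/7\le\chi_\star\le2\kappa$ on $\mathcal B_\star$. If $f$ is admissible for $\mathsf Q$, then $|\delta|^2\le10\chi_{\mathsf H}(\delta)$ for $|\delta|\le1$.

**Lemma S2.** Let $\phi,\phi^{(1)},\dots,\phi^{(n)}$ be i.i.d. in $\mathbb R^d$. Let $\kappa(\delta)=\mathbb E\psi(\xi^\top\delta)$ for any random vector $\xi\in\mathbb R^m$. Then

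$$Z=\frac1{16}\sup_{U\in\mathbb R^{m\times d}}\Big[n\,\mathbb E\kappa(U\phi)-17\sum_i\kappa(U\phi^{(i)})\Big]$$

satisfies $Z\ge0$ and $\mathbb E\exp(Z)\le\exp(65md)$.

**Lemma S3.** Let $f$ be log-concave. For any fixed features and every $r>0$, the maximum likelihood estimate satisfies

$$\mathbb P\Big(\sum_i\chi_{\mathsf H}\big((\widehat W-W^*)\phi^{(i)}\big)\ge16r\Big)\le\sqrt2\;4^{md}e^{-r/4}.$$

**Proposition S1.** Let $f$ be admissible for $\star$, and assume the diameter bound of Assumption Q if $\star=\mathsf Q$. Put $\mathcal E=L(W^*)$. For all $W\in\mathcal W$,

$$n\,\mathbb E^{\pi_b}\chi_\star\big((W-W^*)\phi\big)\le c_0\big(L(W)+\mathcal E+Z\big).\tag{S1}$$

Moreover, $\mathbb E(\mathcal E+Z)\lesssim md$. For $\star=\mathsf H$, we have $\mathcal E+Z\lesssim md+\log(1/\eta)$ with probability at least $1-\eta$.

*Proof.* By Lemmas S1 and S2, the left side of (S1) is at most

$$238\sum_i\chi_\star\big((W-W^*)\phi^{(i)}\big)+32Z.$$

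The function $\sqrt{\chi_\star}$ is even and subadditive, so the sum is at most $2L(W)+2\mathcal E$. This proves (S1).

Lemma S2 controls $Z$. Given the stage-$k$ features, the stage-$k$ noise vectors are i.i.d. with density $f$. Hence Lemma S3 controls $\mathcal E$ when $\star=\mathsf H$.

For $\star=\mathsf Q$, let $\Xi\in\mathbb R^{m\times n}$ collect the noise vectors, and let $\Pi$ project onto the row space of the $d\times n$ feature matrix. Comparing the squared losses of $\widehat W$ and $W^*$ gives $\mathcal E\le2\|\Xi\Pi\|_F\sqrt{\mathcal E}$. Thus $\mathbb E\mathcal E\le4\mathbb E\|\Xi\Pi\|_F^2\le4md$. ∎

We can now verify the second sufficient condition for Assumption H. If $|\phi|\le R$ and $a\ne0$, then

$$\psi(R|a|)\,\frac{(a^\top\phi)^2}{R^2|a|^2}\le\psi(a^\top\phi)\le\psi(R|a|).$$

Hence $\mathbb E^\pi\psi(a^\top\phi)\le(R^2/\lambda)\,\mathbb E^{\pi_b}\psi(a^\top\phi)$. Take $a=(W-W^*)^\top\xi$, average over $\xi$, and apply Lemma S1.

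## B Proofs

### B.1 Proof of Proposition 1

Let $Y_0=1$ and $Y_k=Y_{k-1}\,q_k/p_k$, evaluated along the trajectory. Then $\mathrm{TV}(P,Q)=\mathbb E_P(1-Y_K)_+$. Define

$$\Phi(x)=\begin{cases}1-x,&x\le1-t,\\ (1+t-x)^2/(4t),&|x-1|\le t,\\ 0,&x\ge1+t.\end{cases}$$

This function dominates $(1-x)_+$, and $\Phi(1)=t/4$. Its derivative lies in $[-1,0]$ and is $1/(2t)$-Lipschitz. For $0\le x\le2$ and $y\ge0$, it follows that

$$\Phi(xy)-\Phi(x)-x\Phi'(x)(y-1)\le\min\{(y-1)^2/t,\ 2|y-1|\}.$$

The inequality extends to $x>2$, because then $\Phi(xy)\le\Phi(2y)$ and both $\Phi$ and $\Phi'$ vanish on $[2,\infty)$.

Condition on $(H_k,A_k)$ and write $p=p_k$ and $q=q_k$. The conditional mean of $q/p-1$ is $-\int_{p=0}q$, and $|x\Phi'(x)|\le2$. Therefore the conditional mean of $\Phi(Y_k)-\Phi(Y_{k-1})$ is at most

$$\int_{p>0}\min\Big\{\frac{(q-p)^2}{tp},\ 2|q-p|\Big\}+2\int_{p=0}q.$$

Each integrand is at most $4\varrho_t(p,q)$. Where $q\le3p$, this follows from $1/p\le4/(p+q)$. Where $q>3p$, it follows from $\varrho_t(p,q)\ge|q-p|/2$. Summing over $k$ completes the proof. ∎

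### B.2 Proofs of Theorems 1 and 3

By the definition of the modulus, $\Delta_t(\delta)\le\omega_\star(t,b)\,(1+\chi_\star(\delta)/b)$ on $\mathcal B_\star$. Both coverage assumptions imply

$$\mathbb E^\pi\chi_\star\big((W_k-W_k^*)\phi_k\big)\le C_k\,\mathbb E^{\pi_b}\chi_\star\big((W_k-W_k^*)\phi_k\big).$$

Since $|G|\le1$, Proposition 1 gives, for every $W$ and all positive $b_k$,

$$V_{W^*}^\pi-V_W^\pi\le\frac t2+8\sum_k\omega_\star(t,b_k)\Big[1+\frac{C_k}{b_k}\,\mathbb E^{\pi_b}\chi_\star\big((W_k-W_k^*)\phi_k\big)\Big].\tag{S2}$$

Also, (1) and Lemma S1 give $\omega_\star(t,b)\ge\omega_\star(1,b)\gtrsim\min\{1,b\}$. Hence $\mathsf R_\star\gtrsim1/n$, and the optimization tolerance can be absorbed.

*Proof of Theorem 1.* Write $\omega_k=\omega_\star(t,b_k)$, and note that $C_k/b_k=n/d_k$. Insert (S1) into (S2). By the choice of $\lambda_k$, the terms containing $L_k(W_k)$ cancel against the penalty in $J$. Thus

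$$J(\pi)\ge V_{W^*}^\pi-\frac t2-8\sum_k\omega_k\Big[1+\frac{c_0(\mathcal E_k+Z_k)}{d_k}\Big].$$

Taking $W=W^*$ in the definition of $J$ gives $J(\widehat\pi)\le V_{W^*}^{\widehat\pi}+\sum_k\lambda_k\mathcal E_k$. Since $J(\widehat\pi)\ge J(\pi)-1/n$,

$$V_{W^*}^\pi-V_{W^*}^{\widehat\pi}\le\frac1n+\frac t2+8\sum_k\omega_k\Big[1+\frac{c_0(2\mathcal E_k+Z_k)}{d_k}\Big].$$

Take expectations and apply Proposition S1. A difference of values never exceeds $2$, which supplies the truncation in (2). ∎

*Proof of Theorem 3.* Apply Proposition S1 at stage $k$ with failure probability $\eta/(2k^2)$. With probability at least $1-\eta$, the parameter $W^*$ is feasible, and every feasible $W$ satisfies

$$n\,\mathbb E^{\pi_b}\chi_{\mathsf H}\big((W_k-W_k^*)\phi_k\big)\lesssim m\widetilde d_k\quad\text{for all }k.$$

Under Assumption Q, Lemma S1 gives the same bound for $\chi_{\mathsf Q}$. Because $W^*$ is feasible, $V_{W^*}^{\widehat\pi}\ge\min_{W\text{ feasible}}V_W^\pi-1/n$. Now apply (S2) with $b_k=C_k\widetilde d_k/n$ and optimize over $t$. ∎

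### B.3 Proof of Theorem 2

Put $t=\mathsf R_\star/2>0$ and $\gamma=1/50$. By (2), $\sum_k\omega_\star(t,b_k)\ge t$. Choose $\delta_k$ attaining at least half of each supremum, and write $\Delta_k=\Delta_t(\delta_k)$. We can then choose $p_k>0$ such that

$$p_k\le\gamma\min\{1,\ b_k/\chi_\star(\delta_k)\},\qquad B:=\sum_kp_k\Delta_k=\gamma t/2.\tag{S3}$$

The initial state is uniform on $[0,1]$ and encodes independent integer labels $J_1,\dots,J_K$. They satisfy $\mathbb P(J_k=j)=p_k/d_k$ for $1\le j\le d_k$. Actions lie in $\{0,1\}$. The parameters are indexed by bits $w_{k,j}\in\{0,1\}$, and $e_j$ denotes the $j$th basis vector of $\mathbb R^{d_k}$.

**Transitions for $\star=\mathsf H$.** Put the remaining mass of $J_k$ at $0$. Let $\phi_k=A_ke_{J_k}$ if $J_k>0$, and let $\phi_k=0$ otherwise. The $j$th column of $W_k$ is $w_{k,j}\delta_k$. The behavior policy takes $A_k=1$ with probability $1/C_k$, independently of the history.

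Under any policy, $\phi_k=e_j$ has probability at most $p_k/d_k$, which is $C_k$ times its probability under $\pi_b$. The value $0$ has probability at least $1/2$ under $\pi_b$. This proves (i).

Flipping one bit $w_{k,j}$ changes the law of one trajectory by squared Hellinger distance $p_k\chi_{\mathsf H}(\delta_k)/(d_kC_k)\le\gamma/n$. The two laws of the full data are therefore within total variation $\sqrt{2\gamma}\le1/2$.

**Transitions for $\star=\mathsf Q$.** Put $q_k=2p_k|\delta_k|^2/(C_kd_k)$. Then $q_k\le2\gamma/n$ and $d_kq_k\le p_k$. Give mass $q_k$ to each label $-1,\dots,-d_k$, and put the remaining mass at $0$. Define

$$\phi_k=\begin{cases}A_k|\delta_k|\,e_j,&J_k=j>0,\\ e_j,&J_k=-j<0,\\ 0,&J_k=0.\end{cases}$$

The $j$th column of $W_k$ is $w_{k,j}\delta_k/|\delta_k|$. The behavior policy always takes action $0$.

The feature covariance under $\pi_b$ is $q_kI$. Under any policy it is at most $q_k(1+C_k/2)I\preceq C_kq_kI$. The diameter bound is immediate, so (i) holds.

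Flipping $w_{k,j}$ affects the data only if some trajectory has $J_k=-j$. The two data laws are therefore within total variation $nq_k\le1/2$.

In both constructions, $S_{k+1}=w_{k,j}\delta_k+\varepsilon_k$ whenever $J_k=j>0$ and $A_k=1$.

**The reward.** Let $\widetilde g_k$ be $(f_{\delta_k}-f)/(t(f_{\delta_k}+f))$ clipped to $[-1,1]$, with $0/0=0$. Then

$$\int\widetilde g_k(f_{\delta_k}-f)=\Delta_k,\qquad\int\widetilde g_k^2(f_{\delta_k}+f)\le\Delta_k/t.$$

Subtract from $\widetilde g_k$ its mean under $(f_{\delta_k}+f)/2$, and call the result $g_k$. Then $|g_k|\le2$, and the second-moment bound still holds. The mean of $g_k$ is $\Delta_k/2$ under $f_{\delta_k}$ and $-\Delta_k/2$ under $f$.

Put $X_k=\mathbf 1\{J_k>0\}A_k\,g_k(S_{k+1})$. Let $\sigma$ be the first $k$ with $|X_1+\dots+X_k|>1$, or $K$ if there is none. Define

$$G=\frac13\sum_{k\le\sigma}X_k.$$

Then $|G|\le1$, and $G$ does not depend on $w$. The conditional moments satisfy

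$$\mathbb E[X_k\mid H_k,A_k]=\mathbf 1\{J_k>0\}A_k(2w_{k,J_k}-1)\frac{\Delta_k}2,\qquad\mathbb E[X_k^2\mid H_k,A_k]\le\mathbf 1\{J_k>0\}\frac{\Delta_k}t.$$

Fix any policy and condition on $J_k$, which is independent of the other labels. Split the partial sums before stage $k$ into a drift and a martingale. The expected total absolute drift is at most $B/2\le\gamma/8$. The martingale has second moment at most $B/t=\gamma/2$. Markov's inequality and Doob's inequality, each at level $1/2$, give

$$\mathbb P(\sigma<k\mid J_k)\le\gamma/4+2\gamma\le1/16.$$

The event $\{\sigma\ge k\}$ is determined by $H_k$. Hence every policy satisfies

$$\Big|3V_w^\pi-\sum_k\mathbb E_w^\pi X_k\Big|\le\frac B{32},\qquad|3V_w^\pi|\le\frac B2.\tag{S4}$$

**Reduction to testing.** Compare $\widehat\pi$ with the policy that takes $A_k=w_{k,J_k}$ when $J_k>0$. By (S4),

$$3\,\mathrm{Subopt}(\widehat\pi)\ge\sum_{k,j}\frac{p_k\Delta_k}{2d_k}\,\mathbb P_w^{\widehat\pi}(A_k\ne w_{k,j}\mid J_k=j)-\frac B{16}.$$

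Given the data, the law of $(J_k,A_k)$ under $\widehat\pi$ does not depend on $w_{k,j}$, because $W_k$ acts only after $A_k$ is chosen. With the other bits fixed, $A_k$ is therefore a randomized test between two data laws at total variation distance at most $1/2$. Its average error is at least $1/4$.

Averaging over uniform $w$, as in Assouad's method, gives $3\,\mathbb E\,\mathrm{Subopt}(\widehat\pi)\ge B/8-B/16$. So some $w$ has $\mathbb E\,\mathrm{Subopt}(\widehat\pi)\ge B/48$. By (S4), $\mathrm{Subopt}\le B/3$ always. It follows that

$$\mathbb P\big(\mathrm{Subopt}(\widehat\pi)\ge B/96\big)\ge1/32.$$

Since $B=\mathsf R_\star/200$, this proves (ii). ∎

### B.4 Proofs of Section 4.2

*Proof of Proposition 2.* The modulus is nondecreasing in $b$, and $\omega_\star(t,sb)\le s\,\omega_\star(t,b)$ for $s\ge1$. The upper bound follows by applying Theorem 1 to $G/K$.

For the lower bound, use Theorem 2 on the first $K'=\lceil K/2\rceil$ stages, and set $\phi_k=0$ afterwards. Pay the return of that construction as the reward at every stage $k\ge K'$. This multiplies the regret by at least $K/2$. Finally,

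$$\sum_{k\le K'}\omega_\star(t,Ck/n)\ge\sum_{k\le K'}\frac kK\,\omega_\star(t,K/n)\ge\frac K8\,\omega_\star(t,K/n).\qquad∎$$

The next two proofs use the following fact. For $\Psi=\Psi_\alpha$,

$$\|\theta\|_\Psi\le\inf_{t>0}\Big[t+\sum_kt\,\Psi(\theta_k/t)\Big]\le2\|\theta\|_\Psi.\tag{S5}$$

For the upper bound, take $t=\|\theta\|_\Psi$. For smaller $t$, the sum alone is at least $\|\theta\|_\Psi$, because $\Psi(a)/a$ is nondecreasing. For larger $t$, the first term suffices. After truncation at $1$, restricting to $t\le1$ preserves both inequalities.

*Proof of Corollary 1.* Let $v(\delta)=\|f_\delta-f\|_1$. This function is subadditive and tends to $2$ at infinity, so $v(\delta)\gtrsim|\delta|$ on $[-1,1]$. Split the integral defining $v$ according to which term attains the minimum in $\varrho_t$. Cauchy–Schwarz gives $v\le\Delta_t+\sqrt{2t\Delta_t}$. Hence

$$\Delta_t(\delta)\gtrsim\min\{|\delta|,\ \delta^2/t\}\qquad(|\delta|\le1).$$

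Take $\delta=\min\{1,\sqrt{b_k}\}$ and apply (S5) with any $\alpha>2$. This yields $\mathsf R_{\mathsf Q}\gtrsim\min\{1,(\sum_kb_k)^{1/2}\}$.

If $I(f)<\infty$, then $\chi_{\mathsf H}(\delta)\le I(f)\delta^2/8$, so the same lower bound holds for $\mathsf R_{\mathsf H}$. By (1), $\omega_\star(t,b)\lesssim b/t$ for both values of $\star$. Optimizing over $t$ proves (i).

For (ii), unimodality gives $\Delta_t(\delta)\le v(\delta)\le2\|f\|_\infty|\delta|$. Letting $t\downarrow0$ shows that $\mathsf R_{\mathsf Q}\lesssim\sum_k\sqrt{b_k}$.

In the representation (S7) below, $I(f)=\infty$ means that $\mathbb E\xi^2=\infty$. By Fatou's lemma, $\chi_{\mathsf H}(\delta)/\delta^2\to\infty$ as $\delta\to0$. So for each $a>0$ there is $\delta_0>0$ with $|\delta|\le a\sqrt{\chi_{\mathsf H}(\delta)}$ whenever $|\delta|\le\delta_0$. Since $\chi_{\mathsf H}$ is nondecreasing in $|\delta|$ (Section C.1),

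$$\omega_{\mathsf H}(t,b)\le2\|f\|_\infty\,a\sqrt b+2b/\chi_{\mathsf H}(\delta_0).$$

Let $t\downarrow0$, then $n\to\infty$, and then $a\downarrow0$. ∎

*Proof of Corollary 2.* We first reduce to $m=1$, using the inequality

$$\varrho_t(p,r)\le12\,[\varrho_t(p,q)+\varrho_t(q,r)].$$

To prove it, assume by symmetry that $|p-q|\ge|q-r|$, so that $|p-r|\le2|p-q|$. If $q\le2(p+r)$, then $p+q\le3(p+r)$, and the inequality follows. Otherwise $\varrho_t(p,q)\ge|p-q|/3$, and it follows again.

Shifting one coordinate at a time now bounds $\Delta_t(\delta)$ by a constant times the sum of the one-dimensional quantities $\Delta_t(\delta_j)$. Also $\chi_\star(\delta)\ge\chi_\star(\delta_j)$. So the modulus is at most a constant times the one-dimensional modulus. Shifts along one axis give the reverse bound.

Now let $m=1$ and $\Psi=\Psi_\alpha$. We claim that

$$\Delta_t(\delta)\asymp t\,\Psi(\delta/t)\qquad(0<\delta\le1,\ 0<t\le1).\tag{S6}$$

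For $\alpha=1$, we have $\Delta_t(\delta)=\delta$. For $\delta\ge1/8$, both sides of (S6) are of constant order. It remains to treat $\alpha>1$ and $\delta<1/8$.

The points within $2\delta$ of an endpoint of the support contribute order $\delta^\alpha$. Indeed, their mass is $O(\delta^\alpha)$, and they include a strip of mass $\asymp\delta^\alpha$ on which only one density is positive. At an interior point with $y=1-|x|\ge2\delta$, we have $f\asymp f_\delta\asymp y^{\alpha-1}$ and $|f_\delta-f|\lesssim\delta y^{\alpha-2}$. The reverse of the last bound holds for $y\le1/2$. Therefore

$$\Delta_t(\delta)\asymp\delta\int_0^1y^{\alpha-2}\min\Big\{1,\frac\delta{ty}\Big\}\,dy.$$

For $a=\delta/t\ge1$, the integral is of constant order. For $a<1$, it is of order $a^{\alpha-1}+a\int_a^1y^{\alpha-3}\,dy\asymp\Psi(a)/a$. This proves (S6), and taking $t=1$ gives $\chi_{\mathsf H}(\delta)\asymp\Psi(\delta)$.

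The quantity $a\Psi'(a)/\Psi(a)$ is nonincreasing and lies in $[1,2]$. Hence both $\Psi(\delta/t)/\delta^2$ and $\Psi(\delta/t)/\Psi(\delta)$ are nonincreasing in $\delta$. Shifts larger than $1$ have $\Delta_t\asymp\chi_{\mathsf H}\asymp1$ and do not change the order of the supremum. For $b\le1$, we conclude that

$$\omega_{\mathsf Q}(t,b)\asymp t\,\Psi(\sqrt b/t),\qquad\omega_{\mathsf H}(t,b)\asymp t\,\Psi\big(\Psi^{-1}(b)/t\big).$$

Now (S5) gives the two formulas. If some $b_k>1$, both sides of each formula are of constant order.

For the table, a vector with $K$ entries equal to $\theta$ has norm $\theta/\Psi^{-1}(1/K)$. For $\alpha=2$ and $y\le1$, we have $\Psi^{-1}(y)\asymp\sqrt{y/\log(e/y)}$. When $n\ge K^2$, we have $\log(en/K)\asymp\log(en)$, and Proposition 2 gives the entries. When $n<K^2$, all truncated entries are of order $K$, and so is the regret, by monotonicity in $n$. ∎

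*Proof of Corollary 3.* Put $b=K/n$. Every $f\in\mathcal F$ satisfies $\Delta_t(\delta)\le\|f'\|_1|\delta|\le16|\delta|$. Letting $t\downarrow0$ gives $\mathsf R_{\mathsf Q}\le16K\sqrt b$.

For the lower bound, let $f(x)=\mathrm{dist}(x,(2K)^{-1}\mathbb Z)$ on $[-1/2,1/2]$. Place the remaining mass in two equal isosceles triangles over $[-1,-1/2]$ and $[1/2,1]$. Their slopes are at most $8$, so $f\in\mathcal F$.

Take $\delta=\min\{\sqrt b,1/(8K)\}$. On a set of measure at least $1/2$, the points $x$ and $x-\delta$ lie in the same linear piece of the central sawtooth. There $|f_\delta-f|=\delta$ and $f+f_\delta\le1/(2K)$. Hence, for every $t$,

$$t+K\omega_{\mathsf Q}(t,b)\ge t+\tfrac12\min\{2K^2\delta^2/t,\ K\delta\}\ge K\delta/2.$$

Thus $\mathsf R_{\mathsf Q}\gtrsim\min\{1,K\sqrt b\}$. Proposition 2 completes the proof. ∎

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma S1

For $\star=\mathsf Q$, let $\xi$ be standard Gaussian. For $|\delta|\le1$, we have $|\delta|^2\,\mathbb E\psi(\xi_1)\le\kappa(\delta)\le|\delta|^2$, and $\mathbb E\psi(\xi_1)>1/2$.

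For $\star=\mathsf H$, let $\xi$ have density proportional to the squared modulus of the Fourier transform of $\sqrt f$. Plancherel's theorem gives

$$\chi_{\mathsf H}(\delta)=\mathbb E[1-\cos(\xi^\top\delta)]\le2\kappa(\delta).\tag{S7}$$

The function $1-\chi_{\mathsf H}$ is even, and it is log-concave by Prékopa's theorem. Hence $\chi_{\mathsf H}$ is nondecreasing along rays, and

$$\chi_{\mathsf H}(\delta)\ge\int_0^1\chi_{\mathsf H}(s\delta)\,ds=\mathbb E\Big[1-\frac{\sin(\xi^\top\delta)}{\xi^\top\delta}\Big]\ge\frac{\kappa(\delta)}7.$$

For the last claim, let $z(x)=\delta^\top x/|\delta|-|\delta|/2$. Then $\int z\,(f_\delta-f)=|\delta|$ and $\int z^2(f+f_\delta)\le5/2$. By Cauchy–Schwarz and (1), $|\delta|^2\le\frac52\Delta_1(\delta)\le10\chi_{\mathsf H}(\delta)$. ∎

### C.2 Proof of Lemma S2

We use Gaussian PAC-Bayesian smoothing, as in Audibert and Catoni (2010) and Oliveira (2013). The covariance comes from a random subsample and is controlled by the leverage argument of Cohen et al. (2015).

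Extend the sample to $2n$ i.i.d. features, and draw independent copies $\xi_1,\dots,\xi_{2n}$ of $\xi$. Put $x_j=\mathrm{vec}(\xi_j\phi^{(j)\top})\in\mathbb R^D$, where $D=md$. Define

$$T(u)=\sum_{j\le n}\psi(x_j^\top u),\qquad T'(u)=\sum_{j>n}\psi(x_j^\top u).$$

Fix $R>0$ and $p=1/32$. For $J\subseteq\{1,\dots,2n\}$, put $\Lambda_J=R^{-2}I+\sum_{j\in J}x_jx_j^\top$.

**The prior.** Under $\Pi$, each index belongs to $J$ independently with probability $p$, and $v\mid J\sim N(0,\Lambda_J^{-1})$. The law of $v$ is a symmetric function of the $2n$ points. For $y,y'\in[0,1]$,

$$\tfrac12\big(e^{y/4-y'}+e^{y'/4-y}\big)\le1,$$

by convexity and a check at the four vertices. Randomly swapping each pair $(x_i,x_{n+i})$ therefore shows that

$$Y=\int e^{T'(v)/4-T(v)}\,d\Pi\quad\text{satisfies}\quad\mathbb EY\le1.$$

**The posterior.** For $|u|\le R$, let $A=\{j:|x_j^\top u|>1\}$. Under $\Pi_u$, the set $J$ avoids $A$ and contains each other index independently with probability $p$, and $v\mid J\sim N(u,\Lambda_J^{-1})$. Then

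$$\mathrm{KL}(\Pi_u\|\Pi)=|A|\log\frac1{1-p}+\frac p2\sum_{j\notin A}(x_j^\top u)^2+\frac{|u|^2}{2R^2}\le\frac{T(u)+T'(u)}{16}+\frac12.$$

By symmetry of $v-u$, we have $|x_j^\top v|\ge|x_j^\top u|$ with probability at least $1/2$. Hence $\mathbb E_{\Pi_u}T'(v)\ge T'(u)/2$.

For $j\in A$, we have $\psi(x_j^\top v)\le\psi(x_j^\top u)$. For $j\notin A$, put $\ell_j(J)=x_j^\top\Lambda_J^{-1}x_j$. Then

$$\mathbb E[\psi(x_j^\top v)\mid J]\le\psi(x_j^\top u)+\min\{1,\ell_j(J)\}.$$

The Sherman–Morrison formula gives $\min\{1,\ell_j(J)\}\le2\ell_j(J\cup\{j\})$. Consequently,

$$\sum_{j\notin A}\mathbb E_{\Pi_u}\min\{1,\ell_j(J)\}\le\frac2p\,\mathbb E_{\Pi_u}\sum_{j\in J}\ell_j(J)\le\frac{2D}p.$$

Thus $\mathbb E_{\Pi_u}T(v)\le T(u)+64D$.

**Conclusion.** The Donsker–Varadhan inequality states that $\mathbb E_{\Pi_u}[T'/4-T]\le\mathrm{KL}(\Pi_u\|\Pi)+\log Y$. Inserting the three bounds gives

$$\frac{T'(u)-17T(u)}{16}\le64D+\frac12+\log Y\qquad(|u|\le R).$$

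Take the supremum over $u$, exponentiate, and take expectations. Letting $R\to\infty$ by monotone convergence gives

$$\mathbb E\exp\sup_u\frac{T'(u)-17T(u)}{16}\le e^{65D}.$$

Jensen's inequality, conditionally on $\phi^{(1)},\dots,\phi^{(n)}$, yields the bound on $Z$. Taking $U=0$ shows that $Z\ge0$. ∎

### C.3 Proof of Lemma S3

Let $p=f^{\otimes n}$, and let $Y\sim p$ be the stacked noise vector. The vectors $(U\phi^{(i)})_{i\le n}$ form a subspace $E$ of dimension $D\le md$. We may assume $D\ge1$. The stacked estimation error $u\in E$ satisfies $p(Y-u)\ge p(Y)$.

Draw $\zeta$ independently and uniformly from $(0,1)$, and put $S=-\log(\zeta p(Y))$. The pair $(Y,S)$ has density $e^{-s}$ on the convex set $\mathcal K=\{(y,s):p(y)\ge e^{-s}\}$. Define

$$\mathcal C=\{v\in E:(Y-v,S)\in\mathcal K\}.$$

This is a bounded convex set containing $0$ and $u$. Let $V$ be its $D$-dimensional volume. For fixed $v\in E$,

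$$\mathbb P(v\in\mathcal C)=\int\min\{p(y),p(y-v)\}\,dy=:e^{-N(v)}.$$

The function $N$ is even, vanishes at $0$, and is convex by Prékopa's theorem. Since $\min\{a,b\}\le\sqrt{ab}$, we have $\sum_i\chi_{\mathsf H}(v_i)\le N(v)$. Also $\chi_{\mathsf H}(\delta)\le16\chi_{\mathsf H}(\delta/4)$, by the triangle inequality. It therefore suffices to bound $\mathbb P(N(u/4)\ge r)$.

**Step 1: a reverse moment inequality.** We show that

$$\mathbb EV\cdot\mathbb EV^{-1}\le\binom{2D}D\le4^D.\tag{S8}$$

This is an inequality of the type proved by Berwald (1947). For $z\in E^\perp$, let $g(z,s)^D$ be the volume of $\{x\in E:(z+x,s)\in\mathcal K\}$. By the Brunn–Minkowski inequality, $g$ is concave on its support. Let $\mu=e^{-s}\,dz\,ds$. The pair formed by the $E^\perp$-component of $Y$ and $S$ has law $g^D\mu$, and $V=g^D$ at this pair.

The function $F(x)=\mu(g>x)$ is finite for $x>0$ by Markov's inequality. It is log-concave by Prékopa's theorem, so $F(0)=F(0+)$ is finite too. We have

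$$\mathbb EV^{-1}=F(0),\qquad1=\int_0^\infty Dx^{D-1}F(x)\,dx,\qquad\mathbb EV=\int_0^\infty2Dx^{2D-1}F(x)\,dx.$$

Log-concavity gives $F(0)F(x+y)\le F(x)F(y)$. Integrate this against $D^2x^{D-1}y^{D-1}$ over $x,y>0$. The right side becomes $1$. By the Beta integral, the left side becomes $F(0)\,\mathbb EV/\binom{2D}D$. This proves (S8).

**Step 2: a large error forces a large volume.** Suppose that $N(u/4)\ge r$. For each $v\in\mathcal C$, both $v/2$ and $(u+v)/2$ lie in $\mathcal C$. Because $N$ is even and convex, at least one of these two points has $N\ge r$. One of the two maps therefore sends at least half of $\mathcal C$ into $\{N\ge r\}$. Hence

$$X:=\mathrm{vol}\big(\mathcal C\cap\{N\ge r\}\big)\ge2^{-D-1}V.$$

On the other hand, $N(v)/2\ge N(v/2)$, so

$$\mathbb EX=\int_{N\ge r}e^{-N}\le e^{-r/2}\int_Ee^{-N(v/2)}\,dv=2^De^{-r/2}\,\mathbb EV.$$

Markov's inequality, Cauchy–Schwarz and (S8) now give

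$$\mathbb P\big(N(u/4)\ge r\big)\le\mathbb E\sqrt{2^{D+1}X/V}\le\big(2^{D+1}\,\mathbb EX\;\mathbb EV^{-1}\big)^{1/2}\le\sqrt2\;4^De^{-r/4}.\qquad∎$$
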